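\documentclass[12pt]{article}
\usepackage{amsmath}

\newcommand{\Prob}{\mathrm{P}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE Causal betweenness and rare events}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\begin{center}
{\bf Abstract}\\
\vspace{0.3cm}
{\small We give a short proof, free of numerical estimates, of Chv\'{a}tal
and Wu's characterization of Reichenbach's causal betweenness.}
\end{center}

\section{Introduction}

Throughout this note, $(S,p)$ is a {\em finite probability space\/}: a
finite set $S$ whose points $s$ carry nonnegative weights $p(s)$ adding
up to $1$. An {\em event\/} is a subset $A$ of $S$, and $\Prob(A)$ is its
total weight. We abbreviate $A\cap B$ to $AB$ and write $\Prob(A|B)$ for
$\Prob(AB)/\Prob(B)$.

In the terminology of Reichenbach (1956, p.~190), $B$ is {\em causally
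between\/} $A$ and $C$ when these three events have positive
probabilities and satisfy
\begin{gather}
\Prob(AC)>\Prob(A)\,\Prob(C),\label{c1}\\
\Prob(C|B)>\Prob(C|A),\label{c2}\\
\Prob(A|B)>\Prob(A|C),\label{c3}\\
\Prob(AC|B)=\Prob(A|B)\,\Prob(C|B),\label{c4}\\
\Prob(B-A)>0,\quad \Prob(B-C)>0.\label{c5}
\end{gather}
Such events are pairwise distinct: (\ref{c5}) rules out $B=A$ and $B=C$,
while $A=C$ would turn (\ref{c2}) into $\Prob(C|B)>1$. A ternary relation
$\cal B$ on a finite set $X$ is an {\em abstract causal betweenness\/}
when some finite probability space has distinct events $E_i$ $(i\in X)$
such that
\[
(i,j,k)\in{\cal B}\;\;\Leftrightarrow\;\;
\mbox{$E_j$ is causally between $E_i$ and $E_k$.}
\]

Chv\'{a}tal and Wu (2012) characterized these relations; their result is
Theorem~\ref{thm1} below. Most of their proof goes into constructing the
events, which they do by perturbing independent events of probability
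$1/2$. The probabilities of double and triple intersections then have to
be kept very close to $1/4$ and $1/8$. This takes two coupled small
parameters, and a chain of estimates is needed to show that the weights
are positive. Chv\'{a}tal, Mat\'{u}\v{s} and Zw\'{o}l\v{s} (2016) proved
a companion theorem on conjunctive forks. They too perturb the uniform
distribution, by a Fourier technique that they trace to Mat\'{u}\v{s}
(1994).

We use rare events instead. Conditions (\ref{c1}) -- (\ref{c4}) involve
only the ratios of the probabilities of intersections to the values that
they would have under independence, and for sufficiently rare events
these ratios can be {\em any\/} positive numbers (Lemma~\ref{lem1}). So
we simply write down integers that fit Reichenbach's conditions, and
there is nothing to estimate. The sample space also shrinks from
exponential to cubic size (Corollary~\ref{cor1}).

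Three devices in our construction come from Chv\'{a}tal and Wu: numbering
the pairs, using the triple intersections to decide (\ref{c4}), and
assigning weights to larger sets before smaller ones. The ``only if''
argument is theirs and Reichenbach's. The principle that prescribed
correlations become realizable at low density is known in the theory of
point processes; see Ambartzumian and Sukiasian (1991) and Kuna, Lebowitz
and Speer (2007). Lemma~\ref{lem1} is an elementary finite form of this
principle. We prove it from scratch and rely on no result from any of
these papers.

\section{Results}

A ternary relation $\cal B$ on $X$ is a {\em betweenness\/} if, whenever
$(i,j,k)\in{\cal B}$, the elements $i,j,k$ are distinct,
$(k,j,i)\in{\cal B}$, and $(k,i,j)\notin{\cal B}$. Its directed graph
$G({\cal B})$ has a vertex for each two-point subset of $X$ and an edge
$\{i,j\}\rightarrow\{i,k\}$ for each $(i,j,k)$ in $\cal B$.

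\begin{thm}[Chv\'{a}tal and Wu]\label{thm1}
The abstract causal betweennesses on a finite set are precisely the
betweennesses $\cal B$ for which $G({\cal B})$ has no directed cycle.
\end{thm}

For events of positive probability, put
\[
r(A,B)=\frac{\Prob(AB)}{\Prob(A)\Prob(B)},\qquad
r(A,B,C)=\frac{\Prob(ABC)}{\Prob(A)\Prob(B)\Prob(C)}.
\]
Dividing (\ref{c1}), (\ref{c2}), (\ref{c3}) by $\Prob(A)\Prob(C)$,
$\Prob(C)$, $\Prob(A)$ respectively shows that together they amount to
\begin{equation}\label{ineq}
1<r(A,C)<\min\{r(A,B),\,r(B,C)\},
\end{equation}
and dividing (\ref{c4}) by $\Prob(A)\Prob(C)$ shows that it amounts to
\begin{equation}\label{eq}
r(A,B,C)=r(A,B)\,r(B,C).
\end{equation}
When $f$ is a function on sets, we write $f(ij)$ for $f(\{i,j\})$ and
$f(ijk)$ for $f(\{i,j,k\})$.

\begin{lem}\label{lem1}
Let $S$ consist of all subsets of a finite set $X$ with at most three
elements, and let $E_i=\{W\in S: i\in W\}$. Let $f$ assign arbitrary
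positive numbers to the two-point and three-point subsets of $X$. Then
there is a probability space $(S,p)$ with all weights positive in which
\[
r(E_i,E_j)=f(ij)\quad\mbox{and}\quad r(E_i,E_j,E_k)=f(ijk)
\]
whenever the subscripts are distinct.
\end{lem}

\begin{cor}\label{cor1}
Every abstract causal betweenness on $m$ elements is realized by events
in a probability space with $(m^3+5m+6)/6$ points.
\end{cor}

\section{Proofs}

\noindent{\bf Proof of Lemma~\ref{lem1}.}
Put $f(U)=1$ when $|U|\le 1$. Going from larger sets to smaller ones,
define polynomials $p_U$ $(U\in S)$ by
\begin{equation}\label{rec}
p_U(x)\;=\;f(U)\,x^{|U|}\;-\sum_{W\in S,\;W\supseteq U,\;W\ne U}p_W(x).
\end{equation}
The term of lowest degree in $p_U$ is $f(U)x^{|U|}$, since by induction
every polynomial subtracted in (\ref{rec}) is divisible by $x^{|U|+1}$.
Hence a small enough positive $\varepsilon$ makes all of the finitely
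many numbers $p(U)=p_U(\varepsilon)$ positive. With these weights,
(\ref{rec}) reads
\[
\sum_{W\in S,\;W\supseteq U}p(W)\;=\;f(U)\,\varepsilon^{|U|}.
\]
For $U=\emptyset$, this says that the weights add up to $1$. For the
other sets $U$, it says that
\[
\Prob(E_i)=\varepsilon,\qquad
\Prob(E_iE_j)=f(ij)\,\varepsilon^2,\qquad
\Prob(E_iE_jE_k)=f(ijk)\,\varepsilon^3,
\]
which gives the required ratios.

\bigskip

\noindent{\bf Proof of Theorem~\ref{thm1}.}

\smallskip
The ``if'' part: Let $\cal B$ be a betweenness on $X$ with $G({\cal B})$
acyclic. Label the vertices $\{i,j\}$ of $G({\cal B})$ with distinct
integers $f(ij)\ge 2$ that decrease along every edge. Call a triple
$(i,j,k)$ of distinct elements {\em admissible\/} if
\[
f(ik)<\min\{f(ij),\,f(jk)\}.
\]
Every $(i,j,k)$ in $\cal B$ is admissible, since it and its reversal
yield the edges $\{i,j\}\rightarrow\{i,k\}$ and
$\{k,j\}\rightarrow\{k,i\}$. Each three-point set has exactly one
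admissible ordering $(i,j,k)$ up to reversal, and $\cal B$ is closed
under reversal, so we may use this ordering to define
\[
f(ijk)=
\begin{cases}
f(ij)\,f(jk) & \mbox{if $(i,j,k)\in{\cal B}$,}\\
1 & \mbox{otherwise.}
\end{cases}
\]

Apply Lemma~\ref{lem1} to $f$. When $i\ne j$, the event $E_j-E_i$
contains the sample point $\{j\}$ and so has positive probability; in
particular, $E_i\ne E_j$. Now let $(A,B,C)=(E_i,E_j,E_k)$ with $i,j,k$
distinct. We have just seen that (\ref{c5}) holds. Condition
(\ref{ineq}) holds if and only if $(i,j,k)$ is admissible. For an
admissible triple, (\ref{eq}) holds if and only if $(i,j,k)\in{\cal B}$,
because $f(ij)f(jk)>1$. Thus $E_j$ is causally between $E_i$ and $E_k$
exactly when $(i,j,k)\in{\cal B}$. Triples with a repeated element belong
to neither relation.

\medskip
The ``only if'' part: Let $B$ be causally between $A$ and $C$. We noted
in the Introduction that $A,B,C$ are distinct. Conditions (\ref{c5}),
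(\ref{ineq}), (\ref{eq}) are symmetric in $A$ and $C$, so $B$ is causally
between $C$ and $A$. If $A$ were causally between $C$ and $B$, we would
have $r(C,B)<r(C,A)$, contrary to (\ref{ineq}). So the relation is a
betweenness. Finally, (\ref{ineq}) shows that $r$ strictly decreases
along every edge $\{A,B\}\rightarrow\{A,C\}$ of its graph, which
therefore has no directed cycle.

\bigskip

\noindent{\bf Proof of Corollary~\ref{cor1}.}
By the ``only if'' part, the construction in the ``if'' part applies to
every abstract causal betweenness. Its sample space has
$1+m+\binom{m}{2}+\binom{m}{3}=(m^3+5m+6)/6$ points.

\bigskip\bigskip

\noindent{\bf\Large References}

\bigskip\noindent
Ambartzumian, R.V. \& Sukiasian, H.S. (1991). Inclusion-exclusion and
point processes. {\em Acta Applicandae Mathematicae, 22,\/} 15 -- 31.

\medskip\noindent
Chv\'{a}tal, V., Mat\'{u}\v{s}, F. \& Zw\'{o}l\v{s}, Y. (2016). Patterns
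of conjunctive forks. arXiv:1608.03949.

\medskip\noindent
Chv\'{a}tal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness.
{\em Erkenntnis, 76,\/} 41 -- 48. arXiv:0902.1763.

\medskip\noindent
Kuna, T., Lebowitz, J.L. \& Speer, E.R. (2007). Realizability of point
processes. {\em Journal of Statistical Physics, 129,\/} 417 -- 439.
arXiv:math-ph/0612075.

\medskip\noindent
Mat\'{u}\v{s}, F. (1994). Stochastic independence, algebraic independence
and abstract connectedness. {\em Theoretical Computer Science, 134,\/}
455 -- 471.

\medskip\noindent
Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley and Los
Angeles: University of California Press.)

\end{document}
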